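# A LOG LOG LAW FOR THE BERNOULLI BANDIT PROBLEM WITH A TARGET

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bernoulli bandit problem in which the objective is at least $k$ wins in $n$ games. The number of arms is fixed, and their win probabilities have a joint prior density that is continuous on the closed unit cube. When $k/n\to x\in(0,1)$, we show that the maximal probability of meeting the target is less than that of a player who knows the win probabilities by $(\gamma(x)+o(1))(\log n)(\log\log n)/n$, for an explicit function $\gamma$. This is attained by a myopic policy that uses neither the prior nor any tuning constant. We also determine how nearly one policy can stochastically maximize the number of wins: the smallest error that can be guaranteed for all $k$ at once is $(\frac12\max\gamma+o(1))(\log n)^2/n$.

*Keywords:* Multi-armed bandit; target probability; myopic policy; stochastic optimality

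2020 Mathematics Subject Classification: Primary 62L05; Secondary 60G40, 62C10

## 1. Introduction

Suppose that one of $m\ge2$ arms must be pulled in each of $n$ games, and that a pull of arm $i$ gives a win with probability $p_i$. The vector $p=(p_1,\dots,p_m)$ is unknown but has a prior distribution. Let $T_t$ be the number of wins in the first $t$ games, and let $V_{k,n}$ be the maximum of $\mathbb P_\sigma(T_n\ge k)$ over all, possibly randomized, policies $\sigma$.

When $p$ is known apart from the position of one exceptional arm, Feldman [7] and Rodman [14] showed that the myopic policy maximizes $\mathbb E[T_n]$. Nouiehed and Ross [13] conjectured that it attains $V_{k,n}$ for all $k$ and $n$. They proved several cases, and Chen, Lin and Zhang [3] proved the conjecture for two arms. Behind it lie two questions that make sense for any prior. How should one play in order to obtain $k$ wins? Can one policy serve for every $k$?

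We answer both questions asymptotically, for fixed $m$, when the prior has a density $f$ that is continuous on $[0,1]^m$. This is assumed throughout. The arms may be dependent. The priors of Feldman and Rodman have no density and are not covered.

A player who knows $p$ meets the target with probability
$$B_{k,n}=\mathbb P(\mathrm{Bin}(n,p^*)\ge k),\qquad p^*=\max_ip_i,$$
and clearly $V_{k,n}\le B_{k,n}$. For $i\ne j$, let $h_{ij}(x)$ be obtained from $f$ by setting $p_i=p_j=x$ and integrating each remaining coordinate over $[0,x]$. Summing over ordered pairs, put
$$\gamma(x)=x(1-x)\sum_{i\ne j}h_{ij}(x).$$
For the uniform prior, $\gamma(x)=m(m-1)x^{m-1}(1-x)$.

Our policy is as follows. Suppose that $t$ games have been played, that $\tau=n-t$ remain, and that arm $i$ has given $S_i$ wins in $N_i$ pulls. The win rate now required is $r=(k-T_t)/\tau$. The policy $\pi_k$ pulls any arm with the largest score
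$$Z_i=\frac{S_i/N_i-r}{\sqrt{1/N_i+1/\tau}},$$
where $Z_i=0$ if $N_i=0$. In a normal approximation with a common variance, $Z_i$ ranks the arms by the chance of meeting the target if the chosen arm had to be kept for all remaining games. Thus $\pi_k$ is myopic, in that it treats each decision as the last. In Feldman's problem, the best arm to keep is the one chosen by the usual myopic policy.

**Theorem 1.1.** *If $n\to\infty$ and $k/n\to x\in(0,1)$, then both $V_{k,n}$ and $\mathbb P_{\pi_k}(T_n\ge k)$ are of the form*
$$B_{k,n}-(\gamma(x)+o(1))\frac{\log n\,\log\log n}{n}.$$

**Theorem 1.2.** *As $n\to\infty$,*
$$\min_\sigma\max_{1\le k\le n}\big[V_{k,n}-\mathbb P_\sigma(T_n\ge k)\big]=\Big(\frac12\max_{0\le x\le1}\gamma(x)+o(1)\Big)\frac{(\log n)^2}{n}.$$

The conjecture of [13] asserts that, for its priors, the myopic policy makes the left-hand side of Theorem 1.2 zero. In our setting no policy is stochastically optimal for large $n$, provided that $\gamma$ is not identically zero.

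The closest earlier result is due to Lai [11]. Under his regularity conditions, the minimal Bayes regret, which is the minimum over $\sigma$ of $\sum_k[B_{k,n}-\mathbb P_\sigma(T_n\ge k)]$, is asymptotic to $\frac12(\log n)^2\int\gamma$; see also [10]. Theorem 1.2 rests on a version of this result for individual targets. Theorem 1.1 shows that a player with one target can replace a factor $\frac12\log n$ by $\log\log n$, and can do no better.

Berry and Fristedt [1] studied bandits with a different goal, that of reaching one fortune before another. Bandits whose best mean is known are treated in [2] and [8]. A target plays a somewhat similar role, but here an arm may be better than the target requires, and finding it too late is part of the loss. The counting of scales in our lower bound goes back to Farrell's work [6] on one-sided tests.

In Section 2 we condition on the number of wins that each arm would give in $n$ pulls. In Section 3 we show that these totals decide whether $\pi_k$ meets the target, except in a thin hyperbolic region. In Section 4 we show that, on the critical part of that region, every policy fails about half the time, and we prove Theorem 1.1. Theorem 1.2 is proven in Section 5, and Section 6 contains final remarks.

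## 2. Conditioning on the totals

We write $L=\log\log n$ and take $n$ to be large. The letter $C$ denotes constants that may change from line to line.

Give each arm a list of $n$ outcomes, so that its $u$th pull yields the $u$th entry. Let $S_i(u)$ be the number of wins among the first $u$ entries of list $i$, and put
$$\mu_i=\frac{S_i(n)}n,\qquad D_i(u)=S_i(u)-u\mu_i,\qquad \rho_i=\max_{0<u<n}\frac{nD_i(u)^2}{u(n-u)}.$$
Thus $D_i(u)^2\le\rho_i\min(u,n-u)$. Let $\mathbb P^\mu$ denote probability given $\mu=(\mu_1,\dots,\mu_m)$. Under $\mathbb P^\mu$ the lists are independent, and each is a uniformly random arrangement of its wins and losses.

Uniformly over $z\in\{0,1/n,\dots,1\}^m$,
$$\mathbb P(\mu=z)=n^{-m}(f(z)+o(1)).\tag{2.1}$$
Indeed, $(n+1)^m\mathbb P(\mu=z)$ is the mean of $f$ at independent beta variables with parameters $(nz_i+1,n-nz_i+1)$, and $f$ is uniformly continuous.

Also, uniformly in $k$,
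$$0\le\mathbb P\Big(\max_i\mu_i\ge \frac kn\Big)-B_{k,n}\le \frac{C\log n}n.\tag{2.2}$$
The difference is the probability that some list has at least $k$ wins while the list of the best arm does not. Outside an event of probability $O(n^{-2})$ we have $|\mu_i-p_i|\le\sqrt{(\log n)/n}$ for every $i$. Two of the $p_i$ must then be within this distance of $k/n$, which gives (2.2).

Let $d(a,b)=a\log(a/b)+(1-a)\log((1-a)/(1-b))$. Recall that $d(a,b)\ge(a-b)^2/(2v')$ if $z(1-z)\le v'$ for all $z$ between $a$ and $b$. In particular, $d(a,b)\ge2(a-b)^2$. Moreover, $d(a,b)\sim(a-b)^2/(2x(1-x))$ as $a,b\to x\in(0,1)$.

For $u_0,\delta>0$,
$$\mathbb P^\mu\big(d(S_i(u)/u,\mu_i)\ge\delta\text{ for some }u\ge u_0\big)\le2e^{-u_0\delta}.\tag{2.3}$$
This is Chernoff's bound combined with Doob's inequality, since $S_i(u)/u$ is a reverse martingale (compare [15]). The Chernoff bound applies because a convex function of a sample sum has no larger mean without replacement than with replacement [9, Theorem 4].

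Part (b) of the next lemma is a bound of Darling–Erdős type [4].

**Lemma 2.1.** *Let $\varepsilon>0$ be fixed.*

(a) *For all $g>0$, $\mathbb P^\mu(\rho_i\ge g)\le Ce^{-g/2}\log n$.*

(b) *If $\mu_i\to x\in(0,1)$, then $\mathbb P^\mu(\rho_i>2x(1-x)(1+\varepsilon)L)\to0$.*

(c) *If $a,s>0$ and $a^2s\to\infty$, then, with $\mathbb P^\mu$-probability tending to $1$, both $|D_i(u)|$ and $|D_i(n-u)|$ are at most $\varepsilon a(u+s)$ for all $0\le u\le n$.*

*Proof.* The reversed list has the same law as the list, so in (a) and (b) we need only consider $u\le n/2$. If $nD_i(u)^2\ge gu(n-u)$ for such a $u$, then $u\,d(S_i(u)/u,\mu_i)\ge g$. By (2.3), this happens in a block $[u_0,2u_0)$ with probability at most $2e^{-g/2}$. This proves (a).

For (b), let $g=2x(1-x)(1+\varepsilon)L$. The ranges $u\le\log n$ and $u\ge n/\log n$ are covered by $O(L)$ such blocks, and $Le^{-g/2}\to0$. Between these ranges $g/u\to0$, so the same event implies that $u\,d(S_i(u)/u,\mu_i)\ge(1+\varepsilon-o(1))L$. Cover this range by $O(\log n)$ blocks of ratio $1+\varepsilon/2$. By (2.3), each contributes $o(1/\log n)$.

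For (c), it suffices by reversal to treat $D_i(u)$. By (2.3), the range $u\ge s$ contributes at most $2\exp(-2\varepsilon^2a^2s)$. The range $2^{-l-1}s\le u<2^{-l}s$ contributes at most $2\exp(-2^l\varepsilon^2a^2s)$. Now sum over $l\ge0$. □

## 3. When the totals decide the outcome

The results of this section are deterministic. Let
$$x_n=k/n,\qquad y_i=\mu_i-x_n,\qquad W_i(u)=S_i(u)-ux_n=uy_i+D_i(u).$$
At stage $t$, that is, after $t$ games, write $W_i=W_i(N_i)$ and $W=\sum_iW_i=T_t-tx_n$. The target is met if and only if $W\ge0$ at stage $n$. Since $r=x_n-W/\tau$, we have
$$Z_i=\sqrt{e_i}\Big(\frac{W_i}{N_i}+\frac W\tau\Big),\qquad\text{where } e_i=\frac{N_i\tau}{N_i+\tau}.$$
Let $\rho$ be any number with $\rho\ge\max(1,\rho_1,\dots,\rho_m)$. Then, even if $N_i=0$,
$$\Big|Z_i-\sqrt{e_i}\Big(y_i+\frac W\tau\Big)\Big|\le\sqrt\rho,\qquad \tfrac12\min(N_i,\tau)\le e_i\le\min(N_i,\tau).\tag{3.1}$$

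**Lemma 3.1.** *Suppose that $\max_iy_i\ge0>y_j$. Let $H\ge0$ and $K=8(H+3)^2$. Suppose that $\pi_k$ is used and that, at every stage before stage $t_0$,*

(i) *$W\ge-H\sqrt{\rho\tau}$, and*

(ii) *every arm with $y_i<y_j/2$ has $N_i\le n/(3m^2)$.*

*Then $N_j\le2\lceil K\rho/y_j^2\rceil$ at stage $t_0$.*

*Proof.* It is enough to show that $j$ is not pulled at a stage $t<t_0$ at which $\min(N_j,\tau)\ge K\rho/y_j^2$. At such a stage $W_j<0$ and $\sqrt{e_j}\,|y_j|/2\ge(H+3)\sqrt\rho$. There are three cases.

If $W/\tau\le|y_j|/2$, then (3.1) gives $Z_j\le-(H+2)\sqrt\rho$. By (i), an arm with $y_i\ge0$ has $Z_i\ge-(H+1)\sqrt\rho$.

If $W/\tau>|y_j|/2$ and $t>n/(3m)$, let $i$ be the arm pulled most often. By (ii), $y_i\ge y_j/2$, and so $y_i+W/\tau>0$. Since $e_i\ge e_j$,
$$Z_i-Z_j\ge\sqrt{e_j}\,(y_i-y_j)-2\sqrt\rho>0.$$

If $W/\tau>|y_j|/2$ and $t\le n/(3m)$, choose $i$ with $W_i\ge W/m$. Since $\tau\ge(3m-1)t$,
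$$Z_i\ge\frac W{m\sqrt{2t}}>\frac{\sqrt t\,W}\tau\ge Z_j.\qquad\square$$

**Proposition 3.1.** *There is a constant $C_0$, depending only on $m$, with the following property. Suppose that $n|y_iy_j|\ge C_0\rho$ for all $i\ne j$. If all the $y_i$ are negative, then every policy misses the target. Otherwise, $\pi_k$ meets it.*

*Proof.* First let all the $y_i$ be negative. At stage $n$, let $i$ and $j$ be the arms pulled most and next most often, and let $A=\sum_lN_l|y_l|>0$. Then
$$A\ge2\sqrt{N_iN_j|y_iy_j|}\ge\frac2m\sqrt{C_0\rho(n-N_i)}.$$
Every $|D_l(N_l)|$ is at most $\sqrt{\rho(n-N_i)}$. Hence $W\le-A/2$ if $C_0\ge m^4$.

Now suppose that the second assertion fails for every $C_0$. There is then a sequence of examples in which some $y_i$ is positive, $\pi_k$ misses the target, and $n\min_{i\ne j}|y_iy_j|/\rho\to\infty$. All limits in this proof are along that sequence.

By passing to a subsequence, we may assume that $n\min_iy_i^2/\rho$ either tends to infinity or is bounded. If it tends to infinity, let $c$ be an arm with $y_c>0$, and put $a=\min_i|y_i|$ and $w=na$. If it is bounded, let $c$ minimize $|y_i|$, and put $a=\min_{i\ne c}|y_i|$ and $w=n|y_c|$. Either way, $|y_i|\ge a$ for $i\ne c$, $w\le na$, and $wa/\rho\to\infty$. Hence
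$$\rho/a=o(w),\qquad\rho/a^2=o(n),\qquad\rho/a=o(\sqrt{\rho n}).$$
Along a further subsequence, one of the following holds.

*Case 1.* $ny_c\ge w$.

*Case 2.* $ny_c=-w$ and $w^2=O(n\rho)$. Here $w/a=o(n)$, that is, $|y_c|=o(a)$.

Call an arm $i\ne c$ good if $y_i>0$, and poor otherwise. Let $G=\sum_{i\text{ good}}N_iy_i$ and $\delta=1/(40m)$. For a constant $H$ to be chosen, call a stage regular if every poor arm satisfies the bound of Lemma 3.1.

At a regular stage the poor arms have had $O(\rho/a^2)$ pulls, so condition (ii) holds for every poor $j$. By induction, all stages are therefore regular if (i) holds at each stage that is regular together with its predecessors. We verify this, and show that $W>0$ at stage $n$, which is a contradiction.

At a regular stage $n-N_c\le\tau+G/a+O(\rho/a^2)$. Using $m\sqrt{\rho G/a}\le\delta G+m^2\rho/(4\delta a)$, we obtain
$$|W-N_cy_c-G|\le m\sqrt{\rho(n-N_c)}+O(\rho/a)\le m\sqrt{\rho\tau}+\delta G+O(\rho/a).\tag{3.2}$$

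In Case 1 take $H=m+1$. For $t\le n/2$, (i) follows at once from (3.2). For $t>n/2$ we have $N_cy_c+G\ge(t-o(n))w/n\ge w/3$, and so $W\ge w/4-m\sqrt{\rho\tau}$. This settles Case 1.

In Case 2 let $\tau_1=\kappa w^2/\rho$, where the constant $\kappa>0$ is so small that $\tau_1\le\delta n$ and $m\sqrt{\rho\tau_1}\le\delta w$. Note that $w=o(a\tau_1)$ and $\rho/a^2=o(\tau_1)$. Take $H=m+2\sqrt{2/\kappa}$. While $\tau\ge\tau_1/2$, (3.2) gives
$$W\ge-2w-m\sqrt{\rho\tau}\ge-H\sqrt{\rho\tau}.$$

We claim that $c$ is not pulled when $\tau_1/2\le\tau\le\tau_1$ and $G\le(1+4\delta)w$. At such a stage $n-N_c\le2\delta n$, so (3.2) gives $|W-(G-w)|\le6\delta w$. In particular, $W\le w/(4m)$ and $|W|/\tau=o(a)$.

If $G\le w/2$, then $W\le-w/3$, and so $Z_c\le\sqrt\rho-w/(3\sqrt{2\tau})<-\sqrt\rho$. A good arm has score at least $-\sqrt\rho$, so $c$ is not pulled.

If $G>w/2$, some good arm $i$ has $N_iy_i\ge w/(2m)\ge2W$, and for this arm $e_iy_i^2/\rho\to\infty$. Moreover,
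$$\sqrt{e_i}\Big(\frac{y_i}2+\frac W\tau\Big)\ge\sqrt{e_c}\,\frac W\tau.$$
For $W<0$ this holds because the left-hand side is positive. For $W\ge0$ it holds because the left-hand side is at least $W/\sqrt{e_i}\ge W/\sqrt\tau$. Hence $Z_i-Z_c\ge\sqrt{e_i}\,y_i/2-2\sqrt\rho>0$, and the claim is proven.

It follows that $G>(1+4\delta)w$ at the first stage with $\tau<\tau_1/2$. Otherwise, all but $o(\tau_1)$ of the pulls made while $\tau_1/2\le\tau\le\tau_1$ would have gone to good arms, giving $G\ge a\tau_1/3>2w$. From that stage on, (3.2) yields
$$W\ge(1-\delta)(1+4\delta)w-w-\delta w-o(w)>0.$$
This settles Case 2. □

## 4. Maximizing the probability of at least $k$ wins

Suppose that $x_n\to x\in(0,1)$, and put $v=x(1-x)$ and $b_n=L(\log n)/n$. For a policy $\sigma$, let
$$\Psi_\sigma(\mu)=\mathbf 1\{\max_iy_i\ge0\}-\mathbb P^\mu_\sigma(T_n\ge k).$$
By (2.2),
$$B_{k,n}-\mathbb P_\sigma(T_n\ge k)=\mathbb E[\Psi_\sigma(\mu)]+o(b_n).\tag{4.1}$$

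Let $M=n\min_{i\ne j}|y_iy_j|$. Counting lattice points under a hyperbola and using (2.1), we have $\mathbb P(M\le g)\le Cg(\log n)/n$ for $g\ge1$. With $\rho=\max(1,\rho_1,\dots,\rho_m)$, Lemma 2.1(a) therefore gives
$$\mathbb P(4C_0L<M<C_0\rho)\le\frac{C(\log n)^2}n\sum_{g\ge\lfloor4C_0L\rfloor}(g+1)e^{-g/(2C_0)}=o(b_n).$$
By Proposition 3.1, the event $\{M>4C_0L\}$ thus contributes at least $-o(b_n)$ to (4.1) for every policy, and contributes $o(b_n)$ for $\pi_k$.

Fix a small $\eta>0$. For an ordered pair of arms $(c,j)$, put
$$a=|y_j|,\qquad w=n|y_c|,\qquad s=\frac wa,\qquad\lambda=\frac{aw}{2vL}.$$
Let $\Lambda_{cj}$ be the set of $\mu$ for which
$$n^{-1/2+\eta}\le a\le n^{-\eta},\qquad|y_i|\ge\eta\ \ (i\ne c,j),\qquad aw\le4C_0L,\qquad\lambda\ge\eta,\qquad|\lambda-1|\ge\eta.$$
For large $n$, these sets are disjoint subsets of $\{M\le4C_0L\}$.

The rest of $\{M\le4C_0L\}$ has probability $(O(\eta)+o(1))b_n$, where the constant in $O(\eta)$ does not depend on $\eta$. To see this, let $|y_c|\le|y_j|$ be the two smallest of the $|y_i|$. The case $a<n^{-1/2}$ has probability $O(1/n)$. For $a=l/n\ge n^{-1/2}$ there are $O(L/a)$ possible values of $y_c$, and they have total probability $O(L/(nl))$. The excluded values of $l$ contribute $O(\eta\log n)$ to $\sum1/l$. For the other values of $l$, each of the remaining restrictions removes probability $O(\eta L/(nl))$.

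On $\Lambda_{cj}$ we have $w\ge n^\eta$, $s=O(Ln^{1-2\eta})$ and $|y_c|=o(a)$. When $y_c$ and $y_j$ have opposite signs, $s$ is roughly the number of pulls of $j$ at which the player breaks even.

From now on, "with high probability" means with $\mathbb P^\mu$-probability tending to $1$, uniformly over $\mu\in\Lambda_{cj}$ and over policies. We fix $\varepsilon\in(0,1/60)$, sufficiently small in terms of $\eta$.

### 4.1. Which allocations meet the target

**Lemma 4.1.** *If $\mu\in\Lambda_{cj}$ and $y_i>0$ for some $i\ne c,j$, then $\pi_k$ meets the target with high probability.*

*Proof.* Call an arm strong if $y_i\ge\eta$, and weak otherwise. Fix a large $J$. By (2.3), except with probability $2me^{-2\eta^2J}$, every strong arm has $W_i(u)\ge0$ for $u\ge J$. It then has $W_i(u)\ge-\sqrt{Ju}$ for all $u$.

A weak arm has $\mu_i\le x+o(1)$, and any fixed number of its entries are asymptotically independent. By the law of the iterated logarithm there is therefore a $J'$ such that, for large $n$ and with probability at least $1-1/J$, each weak arm has some $1\le u_i\le J'$ with $W_i(u_i)\le-2\sqrt{Ju_i}$. Assume these events, and also that all $\rho_i\le\log n$. As $J$ is arbitrary, it suffices to show that the target is then met.

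Suppose that it is missed. Consider the first stage $t$, if there is one, at which a weak arm $i$ with $N_i=u_i$ is pulled. If $t\le\sqrt n$, then $Z_i\le-2\sqrt J+o(1)$, while a strong arm has score at least $-\sqrt J-o(1)$.

If $t>\sqrt n$, all but $O(1)$ of the pulls have gone to strong arms, so $W\ge\eta t/2$. As $T_t<k$, we also have $W<\tau$. Hence $Z_i\le\sqrt{J'}$, while by (3.1) the arm pulled most often has a score of order at least $\sqrt t$.

Thus there is no such stage. But then $W\ge\eta n/2$ at stage $n$, a contradiction. □

Now suppose that $y_i<0$ for all $i\ne c,j$. Call a stage *safe* if one of the following holds:

- $y_c>0$ and $y_j>0$;
- $y_c>0>y_j$ and $N_j\le(1-\varepsilon)s$;
- $y_c<0<y_j$ and $n-N_c\ge(1+\varepsilon)s$.

The predecessors of a safe stage are safe.

**Lemma 4.2.** *Let $\mu\in\Lambda_{cj}$, with $y_i<0$ for all $i\ne c,j$. The following hold with high probability.*

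(a) *Any policy misses the target if $y_c,y_j<0$; or if $y_c>0>y_j$ and finally $N_j\ge(1+\varepsilon)s$; or if $y_c<0<y_j$ and finally $N_j\le(1-\varepsilon)s$.*

(b) *The policy $\pi_k$ meets the target if stage $n$ is safe.*

(c) *If $y_cy_j<0$ and $\lambda>1$, then stage $n$ is safe under $\pi_k$.*

*Proof.* By Lemma 2.1 and the fact that $|y_c|=o(a)$, we may assume that all $\rho_i\le\log n$, that $\rho_c,\rho_j\le2v(1+\varepsilon)L$, and that at all stages
$$|W_j-N_jy_j|\le\varepsilon^2a(N_j+s),\qquad|W_c-ny_c|\le2\varepsilon^2a(n-N_c+s).\tag{4.2}$$
Let $N_0$ and $W_0$ be the sums of $N_i$ and of $W_i$ over $i\ne c,j$. Then $n-N_c=N_j+N_0+\tau$.

(a) We have $W_0\le-\eta N_0/2+O(\log n)$. So, at stage $n$, (4.2) gives
$$W\le ny_c+N_jy_j+4\varepsilon^2a(N_j+s).$$
In each of the three cases $ny_c+N_jy_j\le-\varepsilon a(N_j+s)/3$, and therefore $W<0$.

(b) We apply Lemma 3.1 to the arms other than $c$ and $j$, with $\rho=\log n$ and $H=6/\sqrt\varepsilon$. Consider a safe stage at which these arms satisfy the bound of that lemma. Then $N_0$ and $W_0$ are $O(\log n)$, so (ii) holds. We verify (i).

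First suppose that $\tau\le\varepsilon s/2$ or $N_j\ge\tau+2s$. Safety then implies that $ny_c+N_jy_j\ge\varepsilon a(N_j+s)/7$. Also $\tau\le N_j+s$, so (4.2) gives
$$W\ge(\varepsilon/7-8\varepsilon^2)\,a(N_j+s)>0.\tag{4.3}$$
Otherwise, $n-N_c\le8\tau/\varepsilon$ and $w^2=aws=o(\rho\tau)$. Safety implies that $N_cy_c+N_jy_j\ge-w$, and so
$$W\ge-2w-2\sqrt{\rho(n-N_c)}\ge-H\sqrt{\rho\tau}.$$
By induction, $N_0$ and $W_0$ are $O(\log n)$ at every safe stage. If stage $n$ is safe, then (4.3) applies to it.

(c) Stage $0$ is safe. Safety can only be lost by pulling the one of $c,j$ that has $y_i<0$. This must happen at a safe stage with $N_j=\lfloor(1-\varepsilon)s\rfloor$ if $y_j<0$, or with $n-N_c=\lceil(1+\varepsilon)s\rceil$ if $y_c<0$. Consider such a stage, and let $n'=n-N_0=N_c+N_j+\tau$. For $i=c,j$, put
$$\widetilde W_i=W_i+\frac{N_iW_0}{n'},\qquad X_i=\frac{\widetilde W_i}{\sqrt{N_i(n'-N_i)/n'}},$$
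with $X_i=0$ if $N_i=0$. Since $W_j/N_j+W/\tau=\widetilde W_j/N_j+(\widetilde W_c+\widetilde W_j)/\tau$, we have
$$\sqrt{n'\tau}\,Z_j=\sqrt{(N_c+\tau)(N_j+\tau)}\,X_j+\sqrt{N_cN_j}\,X_c,\tag{4.4}$$
and the same holds with $c$ and $j$ interchanged. Hence $Z_j-Z_c$ has the sign of $X_j-X_c$.

For the arm with $y_i<0$, (4.2) gives $\widetilde W_i\le-(1-2\varepsilon)w$, and the denominator of $X_i$ is at most $(1+\varepsilon)\sqrt s$. Thus
$$X_i\le-(1-3\varepsilon)\sqrt{2v\lambda L}.$$

The arm with $y_i>0$ has $y_i\ge w/n$, so that
$$\widetilde W_i\ge\frac{N_iw}{2n}-\sqrt{\rho_iN_i(n-N_i)/n}.$$
This is positive if $n-N_i<(\log n)^2$. Otherwise $n'-N_i\sim n-N_i$. In both cases $X_i\ge-(1+\varepsilon)\sqrt{2vL}$.

As $\lambda\ge1+\eta$ and $\varepsilon$ is small, the arm with $y_i>0$ has the larger score. So safety is never lost. □

### 4.2. Signs that no policy can distinguish

Let $\Lambda'_{cj}$ be the set of $\mu\in\Lambda_{cj}$ for which $y_cy_j<0$, $\lambda<1$, and $y_i<0$ for all $i\ne c,j$. For $\mu\in\Lambda'_{cj}$, let $\bar\mu\in\Lambda'_{cj}$ be obtained by changing the signs of $y_c$ and $y_j$. One of these two points calls for more than about $s$ pulls of $j$, and the other for fewer. The next lemma shows that, on average, no policy learns in time which of them it faces.

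**Lemma 4.3.** *For any policy there are functions $q$ and $\zeta\ge0$ on $\Lambda'_{cj}$, with $q(\mu)=q(\bar\mu)$, such that the final value of $N_j$ satisfies*
$$\mathbb P^\mu(N_j\ge(1+\varepsilon)s)\ge q(\mu)-\zeta(\mu),\qquad\mathbb P^\mu(N_j\le(1-\varepsilon)s)\ge1-q(\mu)-\zeta(\mu).$$
*Moreover, $n^{-m}\sum_{\mu\in\Lambda'_{cj}}\zeta(\mu)=o(b_n)$, uniformly over policies.*

*Proof.* For integers $1\le\alpha\le\beta<n$, let $E(\alpha,\beta)$ be the event that arm $j$ receives $\alpha$ pulls before the other arms together receive $n-\beta$. On this event the final $N_j$ is at least $\alpha$, and off it the final $N_j$ is at most $\beta$. The event depends on list $j$ only through its first $\alpha$ entries, and on list $c$ only through its first $n-\beta$ entries. Put
$$\alpha_0=\lfloor s/L^2\rfloor,\qquad\alpha_1=\lceil(1+\varepsilon)s\rceil,\qquad\beta_0=\lceil sL^2\rceil,\qquad\beta_1=\lfloor(1-\varepsilon)s\rfloor.$$
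With $E=E(\alpha_0,\beta_0)$, we have $E(\alpha_1,\beta_0)\subset E\subset E(\alpha_0,\beta_1)$. Let
$$F_1=E\setminus E(\alpha_1,\beta_0),\qquad F_2=E(\alpha_0,\beta_1)\setminus E.$$
The two probabilities in the lemma are at least $\mathbb P^\mu(E)-\mathbb P^\mu(F_1)$ and $1-\mathbb P^\mu(E)-\mathbb P^\mu(F_2)$, respectively.

Let $\mathbb Q$ be the law obtained from $\mathbb P^\mu$ by setting $y_c=y_j=0$. Define
$$q(\mu)=\mathbb Q(E),\qquad\zeta(\mu)=|\mathbb P^\mu(E)-\mathbb Q(E)|+\mathbb P^\mu(F_1)+\mathbb P^\mu(F_2).$$
Since $s$ and $\mathbb Q$ are the same for $\mu$ and $\bar\mu$, so is $q$. It remains to bound $\zeta$.

The laws of $u$ draws with and without replacement from a two-colour urn of size $n$ differ in total variation by at most $4u/n$ [5]. Also $|y_c|\sqrt{\beta_0}=O(n^{-\eta})$. So, with total variation errors $O(n^{-\eta})$, we may use the following descriptions for $\alpha,\beta\le\beta_0$.

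- The first $\alpha$ entries of list $j$ are independent. Their mean is $x_n+y_j$ under $\mathbb P^\mu$, and $x_n$ under $\mathbb Q$.
- The first $n-\beta$ entries of list $c$ are a uniformly random arrangement. It contains $k+ny_c-Y$ wins under $\mathbb P^\mu$, and $k-Y$ wins under $\mathbb Q$, where $Y$ is $\mathrm{Bin}(\beta,x_n)$.

For $\alpha=\alpha_0$, the two laws differ in total variation by $O(a\sqrt{\alpha_0})=o(1)$. For $\beta=\beta_0$, they differ by $O(w/\sqrt{\beta_0})=o(1)$. Hence $\mathbb P^\mu(E)=\mathbb Q(E)+o(1)$.

For $\alpha=\alpha_1$, the log likelihood ratio of the first law to the second has, under the first law, mean $(1+\varepsilon+o(1))\lambda L$ and variance $O(L)$. For $\beta=\beta_1$, the likelihood ratio is the quotient of the binomial probabilities at $Y$ and at $Y-ny_c$. Since $w=O(\sqrt{L\beta_1})$, the local de Moivre–Laplace theorem shows that its logarithm is, in probability,
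$$(1+o(1))\frac{w^2}{2v\beta_1}=(1+o(1))\frac{\lambda L}{1-\varepsilon}.$$
As $\lambda\le1-\eta$, each of the two ratios is at most $(\log n)^{1-\eta/2}$ with probability tending to $1$.

The event $F_1$ involves only $\alpha_1$ and $\beta_0$, and $F_2$ only $\alpha_0$ and $\beta_1$. In each case we change the law of one list at a cost $o(1)$ in total variation, and then change the law of the other by means of its likelihood ratio. This gives
$$\mathbb P^\mu(F_l)\le(\log n)^{1-\eta/2}\,\mathbb Q(F_l)+o(1),\qquad l=1,2.$$
On either event $\alpha_0\le N_j\le\beta_0$. Since $a^2s=2v\lambda L$, it follows that
$$\zeta(\mu)\le2(\log n)^{1-\eta/2}\,\mathbb Q(L^{-2}\le a^2N_j\le L^4)+o(1).\tag{4.5}$$

Fix the totals of the arms other than $c$ and $j$, which fixes $\mathbb Q$. For $a=l/n$ there are $O(Ln/l)$ values of $y_c$. Whatever the value of $N_j$, the sum of $1/l$ over those $l$ with $L^{-2}\le(l/n)^2N_j\le L^4$ is $O(\log L)$. Summing (4.5) therefore gives
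$$n^{-m}\sum_{\mu\in\Lambda'_{cj}}\zeta(\mu)\le C(\log n)^{1-\eta/2}\,\frac{L\log L}n+o(b_n)=o(b_n).\qquad\square$$

*Proof of Theorem 1.1.* The set $\Lambda_{cj}\setminus\Lambda'_{cj}$ has probability $O(b_n)$. On this set, Lemma 4.2(a) shows that $\Psi_\sigma\ge-o(1)$ for every $\sigma$, and Lemmas 4.1 and 4.2 show that $\Psi_{\pi_k}=o(1)$.

On $\Lambda'_{cj}$, $\Psi_\sigma$ is the conditional probability of missing the target. Lemmas 4.2(a) and 4.3 give
$$\Psi_\sigma(\mu)+\Psi_\sigma(\bar\mu)\ge1-\zeta(\mu)-\zeta(\bar\mu)-o(1).$$
Since $n-N_c\ge N_j$, Lemmas 4.2(b) and 4.3 give
$$\Psi_{\pi_k}(\mu)+\Psi_{\pi_k}(\bar\mu)\le1+\zeta(\mu)+\zeta(\bar\mu)+o(1).$$
By (2.1), the probabilities of $\mu$ and $\bar\mu$ differ by $o(n^{-m})$. Thus $\Lambda'_{cj}$ contributes at least $\frac12\mathbb P(\mu\in\Lambda'_{cj})-o(b_n)$ to (4.1) for every policy, and at most $\frac12\mathbb P(\mu\in\Lambda'_{cj})+o(b_n)$ for $\pi_k$.

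For each $a=l/n$ and each of the two signs of $y_j$, there are $(1-2\eta)2vL/a+O(1)$ admissible values of $y_c$. The sum of $1/l$ over the admissible $l$ is $(\frac12-2\eta+o(1))\log n$. Hence, by (2.1),
$$\mathbb P(\mu\in\Lambda'_{cj})=(2vh_{cj}(x)+O(\eta)+o(1))\,b_n.$$
Summing over $(c,j)$, and letting first $n\to\infty$ and then $\eta\to0$, completes the proof. □

## 5. One policy for all targets

Let $\pi^*$ pull each arm once, and thereafter pull an arm with the largest value of $U_i(N_i)$, where
$$U_i(u)=\max\{z\in[S_i(u)/u,1]:\ u\,d(S_i(u)/u,z)\le\log(n/u)+3L\}.$$
This is an upper confidence bound policy of Lai's type [11], in the form called kl-UCB-H$^+$ in [10]. It does not depend on $k$. Regret bounds concern the sum of its shortfalls over $k$, whereas we need a bound for each $k$.

**Proposition 5.1.** *Uniformly in $1\le k\le n$,*
$$B_{k,n}-\mathbb P_{\pi^*}(T_n\ge k)\le\big(\tfrac12\gamma(k/n)+o(1)\big)\frac{(\log n)^2}n.$$

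*Proof.* We may assume that $k/n\to x\in[0,1]$. Fix small $\varepsilon,\eta>0$. Let $\mu_c\ge\mu_j$ be the two largest of the $\mu_i$, and put $\Delta_i=\mu_c-\mu_i$ and $\Delta=\Delta_j$. By (2.2), it suffices to bound the probability that
$$0\le ny_c<R,\qquad\text{where }R=n\mu_c-T_n=\sum_iN_i\Delta_i-\sum_iD_i(N_i).\tag{5.1}$$

Let $\xi=(\mu_c-\min_uU_c(u))^+$. If $U_c(u)<\mu_c-z$ with $z>0$, then
$$u\,d(S_c(u)/u,\mu_c)\ge\log(n/u)+3L+2uz^2.$$
By (2.3), this occurs in a block $u_0\le u\le u_0(1+1/\log n)$ with probability at most $Cu_0e^{-2u_0z^2}/(n(\log n)^3)$. There are $O((\log n)^2)$ blocks, so
$$\mathbb P^\mu(\xi>z)\le\frac C{nz^2\log n}.\tag{5.2}$$

Outside an event of probability $O(n^{-2})$, we have $\rho_i\le6\log n$ for all $i$. Then $U_i(u)\le\mu_i+C\sqrt{(\log n)/u}$ for all $i$ and $u$. An arm is pulled again only if its index is at least $\mu_c-\xi$, so $N_i\le C(\log n)/\Delta_i^2$ whenever $\Delta_i\ge2\xi$. Consequently, for some constant $C_1$,
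$$R\le2n\xi+C_1\sqrt{n\log n},\qquad\text{and}\qquad R\le\frac{C\log n}\Delta\quad\text{if }\xi\le\frac\Delta2.\tag{5.3}$$

The event that $y_c\ge0$ and $y_c+\Delta\le2C_1\sqrt{(\log n)/n}$ has probability $O((\log n)/n)$, and we discard it. If (5.1) holds with $\xi>\varepsilon\Delta$, then (5.3) forces $\xi\ge(y_c+\Delta)/(4+2/\varepsilon)$. Summing (5.2) over $\mu$ shows that this has probability $O(1/n)$.

We are left with $\xi\le\varepsilon\Delta$, in which case (5.1) and (5.3) require $\Delta\ge n^{-1/2}$ and $0\le ny_c\Delta\le C\log n$. These values of $\mu$ have probability $O((\log n)^2/n)$. Counting as in Section 4, at a cost of $(O(\eta)+o(1))(\log n)^2/n$ we may assume that
$$n^{-1/2+\eta}\le\Delta\le n^{-\eta},\qquad\Delta_i\ge\eta\quad(i\ne c,j).$$
By Lemma 2.1(a), we may also assume that all $\rho_i\le3L$.

Put $v'=x(1-x)+\varepsilon$ and
$$u_1=\Big\lceil\frac{2v'\log(n\Delta^2)}{(1-2\varepsilon)^2\Delta^2}\Big\rceil.$$
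Then $S_j(u_1)/u_1=\mu_j+o(\Delta)$ and $\log(n/u_1)+3L\sim\log(n\Delta^2)$. Hence $U_j(u_1)<\mu_c-\varepsilon\Delta$, and so $N_j\le u_1$. The arms other than $c$ and $j$ have $O(\log n)$ pulls. Thus
$$R\le u_1\Delta+O(\log n)+O(\sqrt{Lu_1})=(1+o(1))u_1\Delta.$$
For a given $\Delta$, (5.1) therefore allows at most $(1+o(1))u_1\Delta$ values of $y_c$. Since
$$\int_{n^{-1/2}}^1\log(n\Delta^2)\,\frac{\mathrm d\Delta}\Delta=\frac{(\log n)^2}4,\tag{5.4}$$
it follows from (2.1) that the pair $(c,j)$ contributes at most
$$\Big(\frac{v'h_{cj}(x)}{2(1-2\varepsilon)^2}+o(1)\Big)\frac{(\log n)^2}n.$$
Sum over $(c,j)$, and let $\varepsilon,\eta\to0$. □

The next result localizes Lai's lower bound [11] to an interval of targets. Its proof uses the change of measure of Lai and Robbins [12].

**Proposition 5.2.** *If $0<x_1<x_2<1$, then, uniformly over policies $\sigma$,*
$$\sum_{nx_1<k\le nx_2}\big[B_{k,n}-\mathbb P_\sigma(T_n\ge k)\big]\ge\Big(\frac12\int_{x_1}^{x_2}\gamma(x)\,\mathrm dx-o(1)\Big)(\log n)^2.$$

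*Proof.* Fix small $\varepsilon,\eta>0$. Given $p$, let $c$ be the best arm, let $\Delta$ be the difference between the two largest $p_i$, and put $\varphi(p)=\Delta\,\mathbb E_p[n-N_c]$. Let $A$ be the set on which $\Delta\le n^{-\eta}$ and $x_1+\eta/2\le p^*\le x_2-\eta/2$.

Generate the games from independent uniform variables, a game being won when its variable is at most the win probability of the arm pulled. Let $T^*\ge T_n$ be the number of variables that are at most $p^*$. The sum in the proposition is the expected number of $k\in(nx_1,nx_2]$ with $T_n<k\le T^*$.

Let $X$ count the games in which $c$ is not pulled and the variable lies in $(p^*-\Delta,p^*]$. Then $X\le T^*-T_n$ and $\mathbb E_p[X]=\varphi(p)$. For $p\in A$, both $X$ and $|T^*-np^*|$ are at most $\eta n/8$, except with exponentially small probability. So the sum is at least $\int_Af\varphi\,\mathrm dp-o(1)$. We may assume that this integral is at most $(\log n)^3$, since otherwise there is nothing to prove.

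Let $A_{cj}\subset A$ be the set on which $f(p)\ge\eta$ and
$$x_1+\eta\le p_c\le x_2-\eta,\qquad n^{-1/2+\eta}\le p_c-p_j\le n^{-\eta},\qquad p_i\le p_c-\eta\quad(i\ne c,j).$$
For $p\in A_{cj}$, put
$$u=\Big\lfloor(1-5\varepsilon)\frac{2p_c(1-p_c)\log(n\Delta^2)}{\Delta^2}\Big\rfloor,$$
and call $p$ deficient if $\mathbb P_p(N_j\le u)\ge\varepsilon$. Let $p'\in A$ be obtained from $p$ by replacing $p_j$ with $p_c+\varepsilon\Delta$.

The event $\{N_j\le u\}$ depends on list $j$ only through its first $u$ entries. Under $p$, the log likelihood ratio of $p$ to $p'$ for these entries has mean at most $(1-3\varepsilon+o(1))\log(n\Delta^2)$ and variance $O(\log n)$. So, for deficient $p$,
$$\mathbb P_{p'}(N_j\le u)\ge\frac\varepsilon2(n\Delta^2)^{-1+2\varepsilon}.$$
Since $j$ is the best arm under $p'$ and $u\le n/2$, this gives $\varphi(p')\ge\varepsilon^2n^{4\eta\varepsilon}/(4\Delta)$.

The map $p\mapsto p'$ is one-to-one, its Jacobian has absolute value $\varepsilon$, and $f(p')\ge\eta/2$. Hence the integral of $1/\Delta$ over the deficient $p$ is $O(n^{-4\eta\varepsilon}(\log n)^3)=o(1)$. For all other $p\in A_{cj}$ we have $\varphi(p)\ge(1-\varepsilon)u\Delta$. As $u\Delta=O((\log n)/\Delta)$, we conclude from (5.4) that
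$$\begin{aligned}\int_Af\varphi\,\mathrm dp&\ge(1-\varepsilon)\sum_{c\ne j}\int_{A_{cj}}fu\Delta\,\mathrm dp-o(\log n)\\&\ge\Big(\frac12\int_{x_1}^{x_2}\gamma(x)\,\mathrm dx-O(\varepsilon+\eta)-o(1)\Big)(\log n)^2.\end{aligned}$$
Now let $\varepsilon,\eta\to0$. □

*Proof of Theorem 1.2.* The upper bound follows from Proposition 5.1, because $V_{k,n}\le B_{k,n}$.

For the lower bound, choose an interval $[x_1,x_2]\subset(0,1)$ on which $\gamma\ge\max\gamma-\varepsilon$. By Proposition 5.2, every policy has a target $k\in(nx_1,nx_2]$ for which
$$B_{k,n}-\mathbb P_\sigma(T_n\ge k)\ge\tfrac12(\max\gamma-\varepsilon-o(1))\frac{(\log n)^2}n.$$
Theorem 1.1, applied along subsequences, shows that $B_{k,n}-V_{k,n}=o((\log n)^2/n)$ uniformly over these $k$. As $\varepsilon$ is arbitrary, the result follows. □

## 6. Final remarks

Theorem 1.1 can be restated in terms of quantiles. Let $g$ be the density of $p^*$, and suppose that $x\in(0,1)$ and $g(x)>0$. As in (2.1), $B_{k,n}-B_{k+1,n}=(g(k/n)+o(1))/n$. Consider the largest number of wins that can be secured with probability at least $\mathbb P(p^*\ge x)$. By Theorem 1.1, not knowing $p$ lowers this number by
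$$\Big(\frac{\gamma(x)}{g(x)}+o(1)\Big)\log n\,\log\log n.$$
For the uniform prior the coefficient is $(m-1)(1-x)$. For that prior, learning thus costs order $\log n\log\log n$ wins when the criterion is the median, but order $(\log n)^2$ wins when it is the mean.

For two arms, (4.4) shows that $\pi_k$ is an index policy. It pulls the arm with the larger value of $(S_i-kN_i/n)/\sqrt{N_i(n-N_i)}$, where an untried arm has index $0$.

Theorem 1.1 does not cover $k/n\to0$ or $k/n\to1$, and its error term may decrease very slowly. We have also not shown that it remains true when the score $Z_i$ is replaced by the exact posterior probability of meeting the target with arm $i$ alone.

## References

[1] Berry, D. A. and Fristedt, B. (1980). Two-armed bandits with a goal, I. One arm known. *Adv. Appl. Prob.* **12**, 775–798.

[2] Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. In *Proc. 26th Conference on Learning Theory*, 122–134.

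[3] Chen, Z., Lin, Y. and Zhang, J. (2022). A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

[4] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23**, 143–155.

[5] Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Prob.* **8**, 745–764.

[6] Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35**, 36–72.

[7] Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33**, 847–856.

[8] Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Operat. Res.* **44**, 377–399.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

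[10] Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. *Ann. Statist.* **46**, 842–865.

[11] Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* **15**, 1091–1114.

[12] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**, 4–22.

[13] Nouiehed, M. and Ross, S. M. (2018). A conjecture on the Feldman bandit problem. *J. Appl. Prob.* **55**, 318–324.

[14] Rodman, L. (1978). On the many-armed bandit problem. *Ann. Prob.* **6**, 491–498.

[15] Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* **2**, 39–48.
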